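\documentclass[9pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\begin{document}

\title{The Minimum Number of Quantization Levels for Linearly Convergent
Distributed Optimization in Asynchronous Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three quantization levels are known to suffice for linearly convergent
distributed optimization over a directed network whose nodes work in lockstep
and lose no messages. This paper finds the minimum number of levels, for every
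digraph, when there is no clock and the delays are unbounded. Give weight $q$
to a reliable $q$-level link and weight $q-1$ to a lossy one. We prove that
linear convergence to the exact optimum is possible if every directed cut has
weight at least two, and that otherwise no algorithm converges at any speed.
In particular, \emph{one} level suffices on every reliable network that stays
strongly connected when any one link is deleted: a single circulating pulse,
with no content and no usable timing, solves the problem at an accelerated
linear rate. A second one-level algorithm needs neither the topology nor the
size of the network. For broadcasting nodes, the minimum is two levels with
reliable links and three with lossy links.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ensor} fusion, resource allocation and decentralized learning
all ask a network to minimize a sum of private cost functions. The links are
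digital and often work in one direction only, so it matters how small a
message can be made before fast convergence is lost.

A standard way to shrink messages is to quantize scaled innovations, as Li
\emph{et al.} did for consensus \cite{Li}. This preserves linear convergence
of strongly convex optimization on undirected networks
\cite{Magnusson,Michelusi}. For directed networks, Xiong, Wu, You and Xie
\cite{Xiong} combined it with robust gradient tracking \cite{Pu} in their Q-DGT
algorithm. They asked for the least number of quantization levels compatible
with linear convergence, and obtained three levels for each exchanged scalar.

These schemes rely on a common clock. With a clock the minimum is easy to find.
If each node emits one symbol per round, one level conveys nothing, while two
levels can spell out any finite message. One of the two may be silence, since
the clock reveals that a symbol is missing. Without a clock, silence cannot be
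told from delay, and the question changes. Linearly convergent asynchronous
methods exist for digraphs \cite{Tian,Zhang}, but they exchange real vectors
and assume bounded delays.

The closest result comes from distributed computing. Censor-Hillel, Cohen,
Gelles and Sela \cite{CCGS} showed that a 2-edge-connected \emph{undirected}
network with a root can simulate any asynchronous protocol by pulses without
content, and that no nontrivial computation with an irrevocable output can be
done in this way across a bridge. Later work treats leader election
\cite{Frei} and more economical simulation \cite{Chalopin}, again on undirected
networks. The simulation in \cite{CCGS} sends pulses both ways around a cycle,
which one-way links do not permit. Its impossibility result does not cover
optimization either, where outputs may be revised forever.

\begin{table}[t]
\caption{Minimum Common Number of Levels for Linear Convergence}
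\label{tab}
\centering
\begin{tabular}{llcc}
\toprule
Messages & Digraph & Reliable & Lossy\\
\midrule
chosen per link & 2-arc-strong & 1 & 2\\
chosen per link & not 2-arc-strong & 2 & 3\\
broadcast & any & 2 & 3\\
\bottomrule
\end{tabular}
\end{table}

How many levels does a given directed network need, then, if time carries no
information? We settle this for every strongly connected digraph; see
Table~\ref{tab}. Our contributions are the following.
\begin{enumerate}
\item[1)] For an arbitrary assignment of levels to links, we give a cut
condition under which a pulse-based accelerated gradient algorithm (P-AG)
converges linearly (Theorem~\ref{th:main}). The construction also carries
content-free simulation from undirected networks to all 2-arc-strong digraphs.
\item[2)] If the condition fails, no algorithm converges, even with
randomization and a global clock (Theorem~\ref{th:conv}). We also find the
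minimum for broadcasting nodes (Theorem~\ref{th:bc}).
\item[3)] For reliable links, one algorithm attains the minimum on all networks
that satisfy the condition. It has no leader and knows neither the topology nor
a bound on the size (Theorem~\ref{th:univ}).
\end{enumerate}

Section II sets up the model and Section III develops P-AG. Section IV contains
the theorems, Section V works through an example, and Section VI concludes. The
longer proofs are in the Appendix.

{\bf Notation.} The Euclidean and maximum norms are $\|\cdot\|$ and
$\|\cdot\|_\infty$. Paths and cycles are directed and simple, and $|P|$ is the
number of arcs of $P$. The constants in $\mathcal{O}(\cdot)$ are absolute.

\section{Preliminaries and Problem Formulation}

\subsection{Digraphs and Links}

Let $\G=(\V,\E)$ be a digraph without loops, with $\V=\{1,\dots,n\}$ and
$n\ge2$. A link $(i,j)\in\E$ carries symbols from $i$ to $j$, and a node can
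tell its own links apart.

\begin{assumption}\label{as:g}
There is a path in $\G$ from each node to each other node, i.e., $\G$ is
strongly connected.
\end{assumption}

A digraph, possibly with parallel arcs, is \emph{2-arc-strong} if it remains
strongly connected after the deletion of any one arc. Equivalently, at least
two arcs enter each nonempty proper set of nodes.

Time is indexed by $t=0,1,\dots$. Link $e$ has $q_e\ge1$ levels and is of one
of two types.
\begin{itemize}
\item \emph{Reliable.} A transmission is one of $q_e$ symbols. It is delivered
exactly once, after an arbitrary finite positive delay. Symbols may overtake
one another.
\item \emph{Lossy.} The sender holds a level
$\ell_e(t)\in\mathbb{Z}/q_e\mathbb{Z}$, equal to $0$ for $t<0$. The receiver
sees only $\ell_e(\tau_e(t))$, where $\tau_e(t)<t$ is an arbitrary
nondecreasing function that tends to infinity. A transmission is a change of
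level.
\end{itemize}
The second type is an order-preserving form of total asynchrony \cite{BT}. It
describes a sender that keeps repeating its level over a channel that drops
packets, and a receiver that retains the last value to get through. A level
that is replaced too soon may never be seen. The two types may be mixed. Except
in the broadcast model of Section IV-C, a node may use its outgoing links
differently.

Define the weight of a link, and of a set $S\subset\V$, by
\[
w_e=\begin{cases}q_e,& e\text{ reliable},\\ q_e-1,& e\text{ lossy},\end{cases}
\qquad w(S)=\sum_{e\text{ entering }S}w_e .
\]
Our cut condition is
\begin{equation}\label{cut}
w(S)\ge2\quad\text{for all }\emptyset\ne S\subsetneq\V .
\end{equation}

\subsection{Problem Formulation}

Node $i$ alone knows $f_i:\mathbb{R}^m\to\mathbb{R}$, and every node seeks the
solution $x^\star$ of
\begin{equation}\label{prob}
\min_{x\in\mathbb{R}^m}\ f(x)=\frac1n\sum_{i=1}^nf_i(x).
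\end{equation}

\begin{assumption}\label{as:f}
For known $\mu,L,r>0$, every $f_i$ is $\mu$-strongly convex, has an
$L$-Lipschitz gradient, and satisfies $\|\nabla f_i(0)\|\le\mu r$.
\end{assumption}

Both assumptions stand throughout. They give $\|x^\star\|\le r$. By enlarging
$L$, we may take $\kappa=L/\mu\ge4$.

In a general algorithm, node $i$ computes its transmissions and its output
$x_i(t)$ from $f_i$, the network, everything it has received, the time $t$ and
random coins. The algorithms we construct are deterministic and never read $t$:
after its initial step, a node acts only when something arrives.

Let $N(t)$ count the transmissions in the network up to time $t$. An algorithm
\emph{converges linearly} if there are $C$ and $\rho<1$ such that, for all
admissible functions and all delays,
\begin{equation}\label{lin}
N(t)\to\infty,\qquad \max_i\|x_i(t)-x^\star\|\le C\rho^{N(t)} .
\end{equation}
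If the delays happen to be bounded by an unknown $\bar\tau$, an algorithm that
acts only on arrivals and never stops transmits at least once every $\bar\tau$
steps. Then \eqref{lin} also gives linear convergence in time.

\section{Algorithm Development}

Suppose \eqref{cut} holds. Form a multigraph $\HH$ on $\V$ by replacing link
$e$ with $w_e$ parallel \emph{arcs}. To send a \emph{pulse} on the $p$-th of
these arcs, a node sends the $p$-th symbol if $e$ is reliable, and adds $p$ to
$\ell_e$ if $e$ is lossy. By \eqref{cut}, $\HH$ is 2-arc-strong. Let
$D\le n-1$ be the largest diameter of $\HH-a$ over all arcs $a$.

\subsection{Why Two Routes and an Acknowledgment Are Not Enough}

Let $u$ have a bit for $v$, where $a=(u,v)$ is an arc. Choose a shortest path
$P$ from $u$ to $v$ in $\HH-a$ and a shortest path $R$ from $v$ to $u$ in
$\HH$. Dual-rail coding \cite{Verhoeff} suggests sending a pulse on $a$ for $0$
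and along $P$ for $1$. Since pulses on different routes can be reordered, $v$
must acknowledge along $R$ before the next bit is sent.

In a digraph, however, $P$ and $R$ may share arcs. The node where they part
sees the same pulse whether it is data or an acknowledgment, and does not know
where to forward it. Moreover, if the bit is $0$, some nodes of $P$ may see
nothing and lose their place in the protocol. We remove both difficulties by
making the \emph{number} of pulses on every arc independent of the bit.

\subsection{The P-AG Algorithm}

Give each node $i\ne u$ of $P\cup R$ the following \emph{exit list}:
\begin{itemize}
\item first its outgoing arc on $P$, if it has one;
\item then two copies of its outgoing arc on $R$, if it has one.
\end{itemize}
The list of $u$ consists of $a$ and the first arc of $P$. They appear in this
order if the bit is $0$, and in the opposite order if it is $1$.

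A \emph{transfer} over $a$ starts when $u$ sends a pulse on the first entry of
its list. Whoever receives the pulse forwards it on the first unused entry of
its own list. The transfer ends when the pulse reaches $u$ for the second time.
Node $v$ decodes $0$ if its first pulse of the transfer comes through $a$, and
$1$ otherwise. A \emph{move} simply passes the pulse over a prescribed arc.

Transfers let the nodes add integers exactly. We use this to run Nesterov's
method on quantized gradient innovations, encoded as in \cite{Li,Xiong}. Put
\[
\theta=\kappa^{-1/2},\qquad \xi=1-\theta/4,\qquad h(k)=\mu r\xi^k/\sqrt m .
\]
Start from $x[0]=y[0]=0$ and $\hat g_i[-1]=\hat g[-1]=0$, where square brackets
index iterations. Node $i$ computes
\begin{subequations}\label{enc}
\begin{align}
s_i[k]&=Q_K\big((\nabla f_i(y[k])-\hat g_i[k-1])/h(k)\big),\\
\hat g_i[k]&=\hat g_i[k-1]+h(k)s_i[k].
\end{align}
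\end{subequations}
After learning $\sum_is_i[k]$, all nodes make the same update
\begin{subequations}\label{upd}
\begin{align}
\hat g[k]&=\hat g[k-1]+\frac{h(k)}n\sum_{i=1}^ns_i[k],\\
x[k+1]&=y[k]-\hat g[k]/L,\\
y[k+1]&=x[k+1]+\frac{1-\theta}{1+\theta}\,(x[k+1]-x[k]).
\end{align}
\end{subequations}
Algorithm~\ref{alg} gives the order of operations. It uses a spanning in-tree
and a spanning out-tree of $\HH$, both rooted at node $1$.

\begin{algorithm}[t]
\caption{The P-AG}\label{alg}
\begin{algorithmic}[1]
\State Node $1$ holds the only pulse.
\For{$k=0,1,2,\dots$}
\State Each node evaluates \eqref{enc} as soon as it has $y[k]$.
\For{each arc $(u,v)$ of the in-tree, deepest first}
\State Move the pulse to $u$ along a shortest path.
\State Transfer to $v$ the sum of $s_i[k]$ over the subtree of $u$.
\EndFor
\For{each arc $(u,v)$ of the out-tree, shallowest first}
\State Move the pulse to $u$ along a shortest path.
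\State Transfer $\sum_is_i[k]$ to $v$.
\EndFor
\State On learning the sum, a node applies \eqref{upd} and outputs $x[k+1]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Internal Quantizer}

The map $Q_K$ rounds each coordinate to a nearest integer in $[-K,K]$. We take
\[
K=\lceil5\kappa^{3/2}\sqrt m\,\rceil,\qquad B=m\lceil\log_2(2nK+1)\rceil .
\]
Every sum in Algorithm~\ref{alg} is sent by exactly $B$ transfers. The number
$K$ concerns only the arithmetic inside the nodes and is unrelated to the
levels $q_e$ of the links.

\section{Convergence Analysis}

We first prove that P-AG converges linearly and that \eqref{cut} is necessary.
We then treat broadcasting, and finally remove the knowledge of the network.

\subsection{Linear Convergence with a Single Pulse}

\begin{lemma}\label{le:opt}
The recursion \eqref{enc}--\eqref{upd} never saturates $Q_K$, and
$\|x[k]-x^\star\|\le2\sqrt\kappa\,r\,\xi^k$ for all $k$.
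\end{lemma}

\textit{Proof:} The proof is in Appendix A. \done

The next lemma is the main step. Its proof uses the last-exit argument of van
Aardenne-Ehrenfest and de Bruijn for Euler circuits \cite{BEST}.

\begin{lemma}\label{le:tr}
For either value of the bit, a transfer uses every entry of every exit list
exactly once, and $v$ decodes correctly. It takes $1+|P|+2|R|\le3D+1$ pulses.
\end{lemma}

\textit{Proof:}
Regard the list entries as distinct arcs of a multigraph. They form two paths
from $u$ to $v$ and two from $v$ to $u$. Hence the in-degree of each node
equals the length of its list, and that of $u$ is two. No entry is used twice,
so a node $i\ne u$ that receives the pulse always has an unused entry. The
pulse therefore reaches $u$ a second time, and the transfer ends.

Call a node \emph{full} if all entries pointing to it have then been used. Node
$u$ is full. Let $i\ne u$, and suppose the last entry of $i$ points to a full
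node. Then this entry was used, and so was the whole list of $i$. Node $i$
received as many pulses as it sent, so it is full as well. Now follow last
entries from any node. They lead along $P$ until a node of $R$ is met, which
happens at $v$ at the latest, and then along $R$ to $u$. Thus all nodes are
full.

If the bit is $0$, the first pulse goes directly through $a$. If it is $1$, the
pulse enters $P$. Each inner node of $P$ is then visited for the first time and
forwards along $P$. So $v$ is first reached through the last arc of $P$, which
is not $a$. \done

\begin{theorem}\label{th:main}
Suppose \eqref{cut} holds. For all delays, P-AG keeps exactly one pulse in the
network, $N(t)\to\infty$, and
\[
\max_i\|x_i(t)-x^\star\|\le3\sqrt\kappa\,r\,
\exp\Big(-\frac{N(t)}{40\,nBD\sqrt\kappa}\Big).
\]
In particular, accuracy $\varepsilon\le r$ is reached after
\[
\mathcal{O}\big(nDm\sqrt\kappa\,\log(nm\kappa)\log(\kappa r/\varepsilon)\big)
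\]
transmissions in total.
\end{theorem}

\textit{Proof:}
A node transmits only when it holds the pulse. On a lossy link the new level
therefore stays in place until the receiver sees it, which happens because
$\tau_e(t)\to\infty$. As $\tau_e$ is nondecreasing, the receiver sees exactly
one change, and the size of this change identifies the arc. So both types of
link implement the arcs of $\HH$.

The sequence of moves and transfers in Algorithm~\ref{alg} is fixed in advance.
By Lemma~\ref{le:tr}, so is the number of pulses that each node receives in
each operation. By induction over the operations, a node can therefore tell
from the count of its own arrivals which operation is in progress and which
list entry is due. The order of the tree arcs ensures that each sender knows
its sum in time. Thus the nodes execute \eqref{enc}--\eqref{upd} exactly, and
never stop.

An iteration takes at most $2(n-1)(D+B(3D+1))\le W$ pulses, where $W=10nBD$. At
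least $N(t)-1$ pulses have arrived by time $t$, so every node has completed at
least $N(t)/W-1$ iterations. Apply Lemma~\ref{le:opt} with $2/\xi\le3$ and
$\xi\le e^{-\theta/4}$. \done

\begin{remark}
Transfers can carry the messages of any synchronous finite-alphabet algorithm
on $\HH$, at a cost of at most $3D+1$ pulses per bit plus the moves. On a
2-arc-strong digraph with reliable links, this runs Q-DGT itself with one
level. No packet is ever read, so an adversary may rewrite all of them. We do
not claim that the factor $D$ is optimal.
\end{remark}

\subsection{The Cut Condition is Necessary}

A single one-level link can convey any integer in the limit, as the total
number of its pulses. It can thus convey a real number to any accuracy fixed in
advance. The next theorem shows that exact convergence is nevertheless out of
reach.

\begin{theorem}\label{th:conv}
Suppose $w(S)\le1$ for some $\emptyset\ne S\subsetneq\V$, and let $i\in S$. For
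every algorithm and every $\delta>0$, there are quadratic functions satisfying
Assumption~\ref{as:f} and admissible delays such that
\[
\PP\{x_i(t)\to x^\star\}\le\delta .
\]
This holds even if the nodes know the network and share a clock and random
coins.
\end{theorem}

\textit{Proof:} The proof is in Appendix B. \done

Theorems~\ref{th:main} and~\ref{th:conv} leave no intermediate regime: a
network supports either linear convergence or no exact convergence at all.
Taking all $q_e$ equal gives the first two rows of Table~\ref{tab}.

\subsection{Broadcasting Needs Two or Three Levels}

As in \cite{Xiong}, let each node now put the same symbol or level on all its
outgoing links. This counts as one transmission, and each link has its own
delays.

A \emph{marking} $M$ puts $M(e)\ge0$ counters on each link. It is \emph{live}
if every cycle holds a counter. A node may \emph{fire} if each of its incoming
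links holds a counter. It then takes one from each incoming link and adds one
to each outgoing link. The next lemma is a classical result on marked graphs
\cite{Commoner}; we include the short proof.

\begin{lemma}\label{le:mark}
There is a live marking from which no sequence of firings, including the empty
one, leads to two counters on a link.
\end{lemma}

\textit{Proof:}
One counter on each link is live. Choose a live marking that minimizes the sum,
over all cycles, of the number of counters on the cycle. Firing preserves each
of these numbers. If some link came to hold two counters, deleting one would
leave a live marking. Its sum would be smaller, because every link lies on a
cycle. \done

\begin{theorem}\label{th:bc}
Under broadcasting, on every strongly connected digraph, linear convergence is
possible with two levels if the links are reliable, and with three if they are
lossy. With fewer levels, the conclusion of Theorem~\ref{th:conv} holds for
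$S=\V\setminus\{1\}$.
\end{theorem}

\textit{Proof:}
Take $M$ from Lemma~\ref{le:mark}. Node $j$ makes its $k$-th transmission once
it has observed $k-M(e)$ transmissions on each incoming link $e$. To transmit a
bit $b$, it sends $b$ in the reliable case, and adds $1+b$ to its level modulo
$3$ in the lossy case.

Observed transmissions have actually occurred, so each transmission is a legal
firing. If $N_i$ counts the transmissions of node $i$, then for $e=(i,j)$ we
always have
\begin{equation}\label{safe}
0\le M(e)+N_i-N_j\le1 .
\end{equation}
When $N_i$ becomes $k+1$, this gives $N_j\ge k+M(e)$. So $j$ has already
observed $k$ transmissions of $i$. Hence no bit is missed or overtaken.

Suppose the transmissions stopped. All of them would eventually be observed.
The links without counters contain no cycle, so some node would have a counter
on each incoming link and would transmit, a contradiction. Thus
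$N(t)\to\infty$, and by \eqref{safe} any two of the $N_i$ differ by less than
$n$.

Since $M(e)\le1$, a node knows the first $k-1$ bits of each in-neighbor when it
chooses its $k$-th bit. The network therefore simulates any synchronous
algorithm that broadcasts one bit per round. Summing over two trees of $\G$
implements an iteration of \eqref{enc}--\eqref{upd} in $2(n-1)B$ rounds, and
Lemma~\ref{le:opt} gives \eqref{lin}.

With fewer levels, node $1$ emits only indistinguishable pulses or toggles of a
binary level. Deliver each of them to all its out-neighbors at the same time.
Appendix B then applies without change. \done

\subsection{One Level without Network Information}

P-AG is designed for a known digraph. For reliable links this knowledge can be
dropped. Let each node have a \emph{name}, which is an infinite binary
sequence. Assume the names are distinct, let $l_\star$ be the least length at
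which their prefixes are distinct, and put $\Lambda_\star=2^{l_\star}$.

\begin{theorem}\label{th:univ}
There is one algorithm, in which node $i$ knows only $f_i,\mu,L,r$, its name
and its own links, that converges linearly on every network of reliable links
satisfying \eqref{cut}. After $N(t)$ transmissions its error is at most
$2\sqrt\kappa\,r\,\xi^{k}$, where
\[
k=\frac{N(t)}{32\,|\E|\,nB\Lambda_\star^5}-\Lambda_\star-1 .
\]
\end{theorem}

\textit{Proof:} The proof is in Appendix C. \done

\begin{remark}
Here the constants in \eqref{lin} depend on the names. The labels
$0,\dots,n-1$, written with the least significant bit first, give
$\Lambda_\star<2n$, so the cost per iteration is polynomial in $n$. Anonymous
nodes can draw their names at random. If the vectors $\nabla f_i(0)$ are
distinct, they can use binary encodings of these instead.
\end{remark}

\section{A Numerical Example}

Since the delays do not affect the iterates of P-AG, we trace a transfer by
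hand instead of reporting simulations. Let $n=6$, with reliable one-level links
$i\to i+1$ and $i\to i+2$ modulo $6$. This digraph is 2-arc-strong and no link
has a reverse. For $a=(1,2)$, take
\[
P:\ 1\to3\to5\to6\to2,\qquad R:\ 2\to3\to5\to1 .
\]
The paths share the arc $(3,5)$, so node $5$ faces the ambiguity of Section
III-A. Written by their heads, the exit lists of nodes $2$, $3$, $5$ and $6$
are $(3,3)$, $(5,5,5)$, $(6,1,1)$ and $(2)$. The pulse visits
\begin{align*}
\text{bit }0:&\quad 1,2,3,5,6,2,3,5,1,3,5,1,\\
\text{bit }1:&\quad 1,3,5,6,2,3,5,1,2,3,5,1.
\end{align*}
Both walks take $11$ pulses, and each arc is used equally often in the two.
Node $5$ sees three pulses from node $3$ in either case and never learns the
bit. Node $2$ hears first from node $1$ in one walk and first from node $6$ in
the other.

If the link $(1,3)$ is removed, then $w(\{3\})=1$ and Theorem~\ref{th:conv}
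rules out convergence at node $3$. A second level on each of $(1,2)$ and
$(2,3)$ restores \eqref{cut}, because every cut that contained $(1,3)$ contains
one of these links.

\section{Conclusion}

Without usable timing, exact distributed optimization is possible precisely
when every directed cut has weight at least two, and it is then possible at a
linear rate. A second route can thus take the place of a second quantization
level. We leave open whether the factor $D$ in Theorem~\ref{th:main} can be
removed, and whether Theorem~\ref{th:univ} extends to lossy links.

\section*{Appendix}

\subsection{Proof of Lemma \ref{le:opt}}

This is the usual potential argument for accelerated methods with inexact
gradients \cite{Schmidt}. Put $z[0]=0$ and
$z[k+1]=x[k]+(x[k+1]-x[k])/\theta$, so that
$y[k]=(x[k]+\theta z[k])/(1+\theta)$. Define $\psi_k\ge0$ by
\[
\psi_k^2=\frac2\mu\big(f(x[k])-f(x^\star)\big)+\|z[k]-x^\star\|^2 .
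\]
Then $x[k]$, $z[k]$ and hence $y[k]$ lie within $\psi_k$ of $x^\star$.

Drop the index $k$, mark the next iterate by $+$, and let
$\epsilon=\hat g-\nabla f(y)$. Smoothness, strong convexity and
$\nabla f(y)=L(y-x^+)-\epsilon$ give, for any point $p$,
\begin{align*}
f(x^+)+\frac L2\|x^+-p\|^2\le{}& f(p)+\frac{L-\mu}2\|y-p\|^2\\
&-\epsilon^{\mathrm T}(x^+-p).
\end{align*}
Take $p=(1-\theta)x+\theta x^\star$. Then $x^+-p=\theta(z^+-x^\star)$ and
$y-p=\theta\,[\theta(x-x^\star)+(z-x^\star)]/(1+\theta)$. Using $L\theta^2=\mu$
and the convexity of $\|\cdot\|^2$,
\[
\frac{L-\mu}2\|y-p\|^2\le\frac{\mu(1-\theta)}2
\big(\theta\|x-x^\star\|^2+\|z-x^\star\|^2\big).
\]
Strong convexity also gives
\[
f(p)\le(1-\theta)f(x)+\theta f(x^\star)
-\frac{\mu\theta(1-\theta)}2\|x-x^\star\|^2 .
\]
Together these yield
$\psi_{k+1}^2\le(1-\theta)\psi_k^2+(2\theta/\mu)\|\epsilon\|\psi_{k+1}$, and so
\begin{equation}\label{psi}
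\psi_{k+1}\le(1-\theta/2)\psi_k+(2\theta/\mu)\|\epsilon\| .
\end{equation}

Let $A=2\sqrt\kappa\,r\ge4r$. We show by induction that $\psi_k\le A\xi^k$ and
that the arguments of $Q_K$ at iteration $k$ lie in $[-K,K]^m$. For $k=0$ we
have $\psi_0^2\le(\kappa+1)r^2$ and
$\|\nabla f_i(0)\|_\infty/h(0)\le\sqrt m$. Suppose both claims hold at $k$.
Then $\|\hat g_i[k]-\nabla f_i(y[k])\|_\infty\le h(k)/2$. Since $\hat g[k]$ is
the average of the $\hat g_i[k]$, we get $\|\epsilon\|\le\mu r\xi^k/2$. By
\eqref{psi},
\[
\psi_{k+1}\le\big((1-\theta/2)A+\theta r\big)\xi^k\le A\xi^{k+1}.
\]
Consequently $\|y[k+1]-y[k]\|\le2A\xi^k$, and
\[
\frac{\|\nabla f_i(y[k+1])-\hat g_i[k]\|_\infty}{h(k+1)}
\le\frac{4\kappa^{3/2}\sqrt m+1/2}{\xi}\le K,
\]
because $\xi\ge7/8$ and $\kappa\ge4$. \done

\subsection{Proof of Theorem \ref{th:conv}}

Links of weight zero are constant. A link of weight one carries either
identical symbols or toggles of a binary level, and we call both pulses. So all
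that enters $S$ is one sequence of pulses, which is empty if $w(S)=0$. Give
every other link unit delay. Delaying toggles in order, by finite amounts, is
admissible for a lossy link.

Fix a unit vector $d$. For $\zeta\in[0,r]$, let the nodes in $S$ hold
$\frac\mu2\|x\|^2$ and the others hold $\frac\mu2\|x-\zeta d\|^2$. The
minimizers $x^\star(\zeta)=(1-|S|/n)\zeta d$ are distinct.

\textbf{Step 1: Choose the instances.}
Let $T$ be a finite or infinite increasing sequence of times. Let $Y(T)$ be the
limit of $x_i(t)$ when pulses are fed into $S$ at exactly these times, with a
special value if there is no limit. This random variable is a function of the
coins and does not depend on $\zeta$. There are countably many finite $T$, and
the law of each $Y(T)$ has countably many atoms. Given an integer
$J\ge2/\delta$, we can therefore choose distinct $\zeta_1,\dots,\zeta_J$ with
\begin{equation}\label{atom}
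\PP\{Y(T)=x^\star(\zeta_j)\}=0\quad\text{for all $j$ and all finite }T .
\end{equation}
If $w(S)=0$, the empty sequence $T$ already finishes the proof.

\textbf{Step 2: Choose the delays.}
We define times $t_1<t_2<\cdots$ recursively and write
$T_k=(t_1,\dots,t_k)$. The $k$-th \emph{auxiliary run} for $\zeta_j$ is the run
of the whole network in which $S$ is fed pulses at the times $T_{k-1}$ and at
no others, regardless of what is sent. Let $\sigma_k^j\le\infty$ be the time at
which the $k$-th pulse towards $S$ is sent in this run. Choose $t_k$ so large
that
\begin{equation}\label{late}
\PP\{t_k\le\sigma_k^j<\infty\}\le2^{-k}/J,\qquad j=1,\dots,J .
\end{equation}
In the true run, the $k$-th pulse, if sent at time $\sigma$, is delivered at
time $\max\{t_k,\sigma+1\}$. This rule is admissible and does not look at the
coins.

\textbf{Step 3: Compare the runs.}
Fix $j$ and use the same coins in all runs. Suppose the first $k-1$ pulses of
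the true run are delivered at the times $T_{k-1}$. The true run then agrees
with the $k$-th auxiliary run until a $k$-th pulse is delivered, so it sends
that pulse at time $\sigma_k^j$. If $\sigma_k^j<t_k$, the pulse is delivered at
$t_k$. If $\sigma_k^j=\infty$, the two runs agree forever.

By \eqref{late}, outside an event of probability at most $1/J$, one of these
two cases holds for every $k$. The true sequence of delivery times is then
either some finite $T_k$ or the whole sequence $T_\infty$. With \eqref{atom},
this shows that on instance $\zeta_j$
\[
\PP\{x_i(t)\to x^\star(\zeta_j)\}
\le\frac1J+\PP\{Y(T_\infty)=x^\star(\zeta_j)\}.
\]
The $J$ events on the right are disjoint. For some $j$ the bound is thus at
most $2/J\le\delta$. \done

\subsection{Proof of Theorem \ref{th:univ}}

Use at most two symbols on each link. Then $\HH$ is still 2-arc-strong, has at
most $2|\E|$ arcs, and has out-degrees below $2n$. Pulses on one arc are
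indistinguishable, so we may regard them as arriving in order.

\textbf{Step 1: One slot.}
The run is divided into \emph{slots}, each with a parameter $\Lambda$ that is
fixed in advance. In a slot, every arc carries $2\Lambda$ pulses, so a node
assigns arrivals to slots by counting. It handles pulses one at a time and
postpones those of later slots. Let $c_{\min}$ and $c_{\max}$ be the smallest
and largest numbers of pulses of the current slot that it has handled on an
incoming arc. It enters the next slot when $c_{\min}=2\Lambda$.

On entering a slot, a node chooses either to be \emph{quiet} or to
\emph{signal} on one outgoing arc. While $c_{\max}<2\Lambda$:
\begin{itemize}
\item a quiet node keeps the number of pulses it has sent on each outgoing arc
equal to $c_{\min}+1$, as in a synchronizer \cite{Awerbuch};
\item a signaling node sends $2\Lambda$ pulses on the chosen arc and none on
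the others.
\end{itemize}
When $c_{\max}$ first equals $2\Lambda$, the node \emph{closes}. It is said to
\emph{hear} if $c_{\min}<\Lambda$ at that moment. It then brings the number of
pulses sent on every outgoing arc up to $2\Lambda$.

\begin{lemma}\label{le:slot}
(i) All nodes finish every slot, whatever $\Lambda$ and their choices are.
(ii) If $\Lambda\ge n$ and all nodes are quiet, no node hears.
(iii) If $\Lambda\ge n$ and only $u$ signals, on the arc $a=(u,v)$, then $v$
hears.
\end{lemma}

\textit{Proof:}
(i) By induction, all nodes enter the slot. If one node closes, so do its
out-neighbors. Then all nodes close, and all finish. Suppose no node closes.
Then nobody signals, and the counts eventually stop changing. A node that has
sent the fewest pulses per arc, say $p$, receives at least $p$ on each incoming
arc. It must then send $p+1$, a contradiction.

(ii) Consider the moment just before the first closing. Some node has sent
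$2\Lambda$ pulses by the quiet rule, so it has $c_{\min}\ge2\Lambda-1$. If a
node has $c_{\min}\ge p$, each of its in-neighbors has sent at least $p$ pulses
and so has $c_{\min}\ge p-1$. By strong connectivity, all nodes already have
$c_{\min}\ge2\Lambda-n\ge\Lambda$.

(iii) Until the first closing, $u$ has sent pulses only on $a$. Along any path
from $u$ in $\HH-a$, induction shows that the $p$-th arc has carried at most
$p-1$ pulses. Such a path reaches every node $i\ne u$. So $i$ has an incoming
arc that has carried at most $n-2$ pulses, and $i$ has sent at most
$n-1<2\Lambda$ pulses per arc. The first closing is therefore caused by $a$ and
occurs at $v$, with $c_{\min}\le n-2<\Lambda$. \done

\textbf{Step 2: A global OR.}
Fix $l\ge1$ and $\Lambda=2^l$. Call the first $l$ bits of a name the
\emph{label} of the node. Let each node have a flag in $\{0,1\}$. A
\emph{sweep} has one slot for each pair of a possible label and an index
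$p\in\{1,\dots,2\Lambda\}$. In this slot, a node with that label and with flag
$1$ signals on its $p$-th outgoing arc, if it has one. All other nodes are
quiet. A node that hears sets its flag to $1$.

Suppose $l\ge l_\star$. Then the labels are distinct, so $\Lambda\ge n$ and at
most one node signals in each slot. If all flags are $0$, they stay $0$ by
(ii). Otherwise, by (iii), each sweep spreads the value $1$ to all
out-neighbors of the nodes that had it. After $\Lambda$ sweeps, or $2\Lambda^3$
slots, every flag equals the OR of the initial flags.

\textbf{Step 3: Optimization for a given $l$.}
\emph{Copy} $l$ of the algorithm first takes a census, using one OR for each of
the $\Lambda$ possible labels to learn whether it is present. It then runs
\eqref{enc}--\eqref{upd}, with the size of the census as $n$. In each iteration
the nodes announce their vectors $s_i[k]$ in the order of their labels, with
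one OR per bit. For $l\ge l_\star$ all of this is correct. The census takes
$2\Lambda^4$ slots and an iteration takes at most $2nB\Lambda^3$. For
$l<l_\star$ the results may be meaningless, but by (i) the copy never blocks.

\textbf{Step 4: Run all copies.}
Number the slots $1,2,\dots$. Give a slot to copy $l$ if its number is
divisible by $4^{l-1}$ but not by $4^l$. Among the first $\Sigma$ slots, copy
$l$ gets at least $\Sigma/4^l-1$ and at most $\Sigma/4^{l-1}$. These $\Sigma$
slots put at most $\sum_{l\ge1}2^{l+1}\Sigma/4^{l-1}=8\Sigma$ pulses on each
arc.

A node outputs $0$ until it has finished some census. From then on it takes its
finished census with the largest index and finds the least $l'\ge1$ at which
the labels in it have distinct prefixes. It outputs the current iterate of copy
$l'$, projected onto the ball $\|x\|\le r$. Once the node has finished the
census of copy $l_\star$, it only consults correct censuses, so $l'=l_\star$
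forever.

A node leaves a slot only after all its in-neighbors have entered that slot.
Hence the slot numbers of any two nodes differ by less than $n$. By time $t$,
some node has entered a slot numbered at least $N(t)/(16|\E|)$. So every node
has finished at least $N(t)/(16|\E|)-n$ slots, of which at least
$N(t)/(16|\E|\Lambda_\star^2)-2$ belong to copy $l_\star$.

If the number $k$ in the theorem is positive, this covers the census and at
least $k$ iterations. Lemma~\ref{le:opt} then gives the bound, since projection
does not increase the distance to $x^\star$. If $k\le0$, the bound holds
because the error is at most $2r$. Finally, $N(t)\to\infty$ by (i). \done

\begin{thebibliography}{99}

\bibitem{Li} T. Li, M. Fu, L. Xie, and J.-F. Zhang, ``Distributed consensus
with limited communication data rate,'' \emph{IEEE Trans. Autom. Control},
vol.~56, no.~2, 2011.

\bibitem{Magnusson} S. Magn\'usson, H. Shokri-Ghadikolaei, and N. Li, ``On
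maintaining linear convergence of distributed learning and optimization under
limited communication,'' arXiv:1902.11163.

\bibitem{Michelusi} N. Michelusi, G. Scutari, and C.-S. Lee, ``Finite-bit
quantization for distributed algorithms with linear convergence,''
arXiv:2107.11304.

\bibitem{Xiong} Y. Xiong, L. Wu, K. You, and L. Xie, ``Quantized distributed
gradient tracking algorithm with linear convergence in directed networks,''
arXiv:2104.03649.

\bibitem{Pu} S. Pu, ``A robust gradient tracking method for distributed
optimization over directed networks,'' arXiv:2003.13980.

\bibitem{Tian} Y. Tian, Y. Sun, and G. Scutari, ``Achieving linear convergence
in distributed asynchronous multi-agent optimization,'' arXiv:1803.10359.

\bibitem{Zhang} J. Zhang and K. You, ``Fully asynchronous distributed
optimization with linear convergence in directed networks,'' arXiv:1901.08215.

\bibitem{CCGS} K. Censor-Hillel, S. Cohen, R. Gelles, and G. Sela,
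``Distributed computations in fully-defective networks,'' \emph{Distributed
Computing}, vol.~36, 2023.

\bibitem{Frei} F. Frei, R. Gelles, A. Ghazy, and A. Nolin, ``Content-oblivious
leader election on rings,'' in \emph{Proc. DISC}, 2024.

\bibitem{Chalopin} J. Chalopin, Y.-J. Chang, G. A. Di Luna, and H. Zhou,
``Efficient counting and simulation in content-oblivious rings,''
arXiv:2603.28260.

\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, \emph{Parallel and
Distributed Computation: Numerical Methods}. Prentice-Hall, 1989.

\bibitem{Verhoeff} T. Verhoeff, ``Delay-insensitive codes---an overview,''
\emph{Distributed Computing}, vol.~3, 1988.

\bibitem{BEST} T. van Aardenne-Ehrenfest and N. G. de Bruijn, ``Circuits and
trees in oriented linear graphs,'' \emph{Simon Stevin}, vol.~28, 1951.

\bibitem{Commoner} F. Commoner, A. W. Holt, S. Even, and A. Pnueli, ``Marked
directed graphs,'' \emph{J. Comput. Syst. Sci.}, vol.~5, 1971.

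\bibitem{Schmidt} M. Schmidt, N. Le Roux, and F. Bach, ``Convergence rates of
inexact proximal-gradient methods for convex optimization,'' in \emph{Proc.
NIPS}, 2011.

\bibitem{Awerbuch} B. Awerbuch, ``Complexity of network synchronization,''
\emph{J. ACM}, vol.~32, no.~4, 1985.

\end{thebibliography}
\end{document}
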